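# Team Best-of-N: A Communication-Graph Dichotomy for Coordinator-Free Plug-and-Play Multi-LLM Teams with Simulator Access

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential tuning under per-agent KL trust regions can certify that a team of language models improves, but not that it approaches the best team in those regions. For one model with a reward oracle, reweighting a bounded number of samples is near-optimal, however long the responses are. We determine which teams share this property.

We consider $n$ agents on a directed acyclic graph, with a reward in $[0,1]$ and per-context KL radii at most $\delta$. Agents share a random seed and may call the reward and all base models at run time. Let $q$ be the size of the largest message set whose messages are read without the sender's full context. We give a training-free, coordinator-free scheme that respects every trust region and is within $\varepsilon$ of the global optimum in expectation. It uses $(q\,e^{(1+\delta)/\varepsilon})^{C_n}$ calls per agent, where $C_n=(2n)^{O(n)}$. On a transitive graph $q=1$, so this number is independent of message length.

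Conversely, take any non-transitive graph with positive radii at its non-source agents. At some constant accuracy, the number of trained bits times the number of run-time calls must be exponential in the message length in the worst case. Approximating the optimum of a task given by circuits is then NEXP-hard.

## 1 Introduction

Multi-LLM systems connect several models through drafts, critiques and votes. Xie et al. [1] proposed Sequential Agent Tuning (SAT), which updates one agent at a time inside a per-state KL trust region. They bound the improvement of a stage from below and extend the bound to agent replacement. This leaves a basic question: *when can a team reach the best policy in its trust regions, without a coordinator and at a cost that does not grow with the space of messages?*

Two obstacles stand in the way. First, local improvement need not find the optimum. Suppose two agents output uniform bits and are rewarded for agreeing. No unilateral change moves the value from $1/2$, although radii of $\log 2$ permit value $1$. Second, global search is out of reach, because a policy specifies a distribution over exponentially many messages at each of exponentially many contexts.

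For a fixed number of agents with run-time access to the reward and base models, we show that the answer depends only on who reads whom. The cost is governed by messages that are passed on without the context that produced them. The contributions are as follows.

- **Global optimality.** On every graph, one fixed scheme is near-optimal for all base models and rewards. Its number of calls is independent of the length of every message that travels with its context (Theorem 4.1).
- **A converse on every other graph.** One missing edge $a\to c$ in a path $a\to b\to c$, with $b$ and $c$ tunable, forces an unconditional exponential lower bound and NEXP-hardness (Theorem 4.2).
- **Plug-and-play without retraining.** Base models can be replaced freely, and the same scheme is near-optimal for the new team (Section 5).

The exponent $C_n$ is large. The results locate the boundary of tractability for fixed teams and do not give a practical decoder.

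## 2 Related Work

**Sequential Trust-Region Updates.** HATRPO [2], SAT [1] and TeamTR [3] give improvement bounds for agent-by-agent updates. SeeUPO [4] uses backward induction when turns follow a fixed order. Log-linear learning finds near-optimal joint actions in potential games, in time that grows with the joint action space [5]. Our guarantee is global and covers teams with partial, overlapping views.

**Information Structures.** Transitivity is a graph form of the partial nestedness of Ho and Chu [6], who reduced such linear-quadratic-Gaussian teams to static ones. Witsenhausen [7] showed what fails without it, and a discrete version of his problem is NP-complete [8]. General decentralized control is NEXP-hard to solve [9] or approximate [10]. We obtain a classification of all graphs for arbitrary bounded rewards, with hardness at arbitrarily small positive radii.

**Optimization from Samples.** Best-of-$N$ selection [11] and approximate rejection sampling [12] handle one model, and Lemma 4.4 is a variant of the latter. Sparse sampling handles fully observed planning [13]. Responding to guessed behavior on a sample goes back to Goldreich, Goldwasser and Ron [14]. It underlies algorithms for games with independent questions [15], and related results hold for hypergraph parameters [16]. Lemma 4.6 applies this idea recursively. The additional difficulty here is that the agents generate each other's observations under KL constraints. We address it with a resampling step related to conditional particle methods [17].

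**Lower-Bound Techniques.** We use locally independent parity equations [18], a repetition argument against advice (see [19]), and the hardness of XOR games [20, 21]. The new step embeds parity equations in any non-transitive graph.

## 3 Preliminaries

**Environment and policies.** Let $G$ be a directed acyclic graph on $[n]$, numbered in topological order. Agent $v$ reads the *context* $x_{\mathrm{pa}(v)}$ formed by its parents' messages and sends a message $x_v$ from a finite set $\mathcal X_v$. A model that speaks several times counts as several agents. A team policy $\pi$ generates a transcript with law $\prod_v\pi_v(x_v\mid x_{\mathrm{pa}(v)})$.

A *task* consists of the message sets, base policies $\pi^0_v$, and a reward $R:\prod_v\mathcal X_v\to[0,1]$. Write $J(\pi)=\mathbb E_\pi R$.

**Per-context trust regions.** For radii $\delta_v\in[0,\delta]$, define

$$
\Theta=\Big\{\pi:\ \mathrm{KL}\big(\pi_v(\cdot\mid s)\,\|\,\pi_v^0(\cdot\mid s)\big)\le\delta_v\ \text{ for all }v,s\Big\},\qquad \mathrm{OPT}=\max_{\pi\in\Theta}J(\pi).
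$$

These are the trust regions of [1], with one message as one action. A prompt or a private document is a source of $G$ with radius $0$.

**Open and closed agents.** Agent $u$ is *open* if $\mathrm{pa}(u)\subseteq\mathrm{pa}(v)$ for every child $v$, and *closed* otherwise. Thus $G$ is transitive exactly when all agents are open. Let $q$ be the largest $|\mathcal X_u|$ over closed agents, with $q=1$ if there are none.

**Schemes.** A *call* evaluates $R$ on a chosen transcript, or runs a base model on a chosen context and random input. Equal inputs give equal outputs. A *$(B,T)$-scheme* has three parts.

1. A shared seed $\zeta$, which is a read-only table of independent random numbers, independent of the task.
2. An *adapter* of $B$ bits, which may be any function of the task and the seed. This models unlimited training.
3. One procedure per agent. Given the context, seed, adapter and private coins, it makes at most $T$ calls and outputs a message.

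The procedures may depend on $G$, the radii, the accuracy and the message sets. Agents communicate only along $G$. Each seed therefore defines a team policy $\pi^\zeta$. A scheme is *$\varepsilon$-optimal* on a task if, with probability at least $1/2$, we have $\pi^\zeta\in\Theta$ and $J(\pi^\zeta)\ge\mathrm{OPT}-\varepsilon$.

**Two standard tools.** The Donsker–Varadhan inequality states that $\mathbb E_pf\le\mathrm{KL}(p\|p^0)+\log\mathbb E_{p^0}e^f$. Hoeffding's lemma states that $\log\mathbb Ee^{tY}\le t\,\mathbb EY+t^2/8$ for $Y\in[0,1]$. It implies that choosing the empirically best action in a set $\mathcal A$, from $m$ independent samples of payoffs in $[0,1]$, loses at most $\sqrt{\log|\mathcal A|/(2m)}$ in expectation.

## 4 Theoretical Framework

The upper bound has three steps. We replace each model by lists of candidates, which gives a static team with independent signals. We solve that team by eliminating its players one at a time. We then show that agents can simulate the lists they do not see.

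### 4.1 Main Theoretical Guarantee

**Theorem 4.1 (Near-optimal scheme).** For every graph $G$ on $n$ agents, radii in $[0,\delta]$ and $\varepsilon\in(0,1)$, there is a $(0,T)$-scheme with

$$
T\le\big(q\,e^{(1+\delta)/\varepsilon}\big)^{C_n},\qquad C_n=(2n)^{O(n)},
$$

such that on every task

$$
\pi^\zeta\in\Theta\ \text{ for every seed},\qquad \mathbb E_\zeta J(\pi^\zeta)\ge\mathrm{OPT}-\varepsilon .
$$

The number of other operations (arithmetic, message comparisons and seed lookups) is bounded by a function of $n,q,\delta,\varepsilon$.

**Theorem 4.2 (One missing edge).** Suppose $G$ contains $a\to b\to c$ but not $a\to c$, and $\delta_b,\delta_c>0$. There are $\varepsilon_0,c_0>0$, depending only on $\delta_a,\delta_b,\delta_c$, such that:

1. For all large $A$, there are message sets of size at most $A$ and fixed base policies for which any $(B,T)$-scheme that is $\varepsilon_0$-optimal for every reward satisfies
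$$(B+1)(T+1)\ge c_0A .$$
2. When the base samplers and reward are given as circuits, with uniform bits and trits as random inputs, approximating $\mathrm{OPT}$ within $\varepsilon_0$ is NEXP-hard.

**Corollary 4.3 (Dichotomy).** Fix $G$ and radii that are positive at every non-source agent. Schemes that are $\varepsilon$-optimal on all tasks, with $B$ and $T$ independent of the message sets, exist for every $\varepsilon>0$ if and only if $G$ is transitive.

For tasks given by circuits, transitivity makes $\mathrm{OPT}$ approximable to any fixed accuracy in randomized polynomial time. Without transitivity, some fixed accuracy is NEXP-hard.

*Proof.* If $G$ is transitive, apply Theorem 4.1 with accuracy $\varepsilon/2$ and Markov's inequality to $\mathrm{OPT}-J(\pi^\zeta)\ge0$. To estimate $\mathrm{OPT}$, average $O(\varepsilon^{-2})$ episodes with fresh, lazily sampled seeds. Otherwise $G$ contains a path as in Theorem 4.2, and $b,c$ are not sources. ∎

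**Remark (High-level interpretation).** Messages of $\ell$ bits have $A=2^\ell$. A transitive team needs no trained parameters and a number of calls independent of $\ell$. In any other team, some tasks require the adapter size or the number of calls to be $\Omega(2^{\ell/2})$.

### 4.2 Candidate Lists: reduction to a static team

Set

$$
\eta=\frac{\varepsilon}{12n},\qquad W=e^{(1+\delta)/\eta},\qquad M=\lceil16W^7\rceil .
$$

Let $\mathcal K_v$ be the set of distributions on $[M]$ with KL divergence at most $\delta_v$ from uniform. Fix an $\eta$-net $\mathcal Q_v\subseteq\mathcal K_v$ in total variation. By the volume bound we may take $|\mathcal Q_v|\le(2/\eta)^M$.

**Lemma 4.4 (Selection from a list).** Let $y_1,\dots,y_M$ be independent draws from $p^0$.

(a) Draw $k$ from an element of $\mathcal K_v$ that may depend on the list and on other randomness. Then the law of $y_k$ has KL divergence at most $\delta_v$ from $p^0$.

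(b) If $\mathrm{KL}(p\|p^0)\le\delta_v$, there is a map from lists to $\mathcal Q_v$ under which the law of $y_k$ is within $5\eta$ of $p$ in total variation.

*Proof.* (a) By the chain rule, the joint law of the list, the other randomness and $k$ has divergence at most $\delta_v$ from the law with an independent uniform index. Under the latter, $y_k\sim p^0$. Apply data processing.

(b) If $\delta_v\le2\eta^2$, use uniform weights rounded to $\mathcal Q_v$ and apply Pinsker's inequality. Assume now that $\delta_v>2\eta^2$.

*Truncation.* Put $r=p/p^0$ and $\tau=p(r>W)$. Since $r\log r\ge-1$, we have $\tau\log W\le\delta_v+1$, so $\tau\le\eta$. Let $p'=(1-\tau)\,p(\cdot\mid r\le W)+\tau p^0$. Convexity gives

$$
\mathrm{KL}(p'\|p^0)\le\mathbb E_p[\log r;\,r\le W]+(1-\tau)\log\tfrac1{1-\tau}\le\delta_v-\tau\log W+\tau\le\delta_v .
$$

The mixture $\bar p=(1-\eta)p'+\eta p^0$ is within $2\eta$ of $p$. It has divergence at most $(1-\eta)\delta_v$ and density $\bar r=\bar p/p^0\in[\eta,2W]$.

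*Weights.* Let $\psi(t)=t\log t-t+1$, so that $0\le\psi(t)\le(t-1)^2$. Put

$$
\mu=\frac1M\sum_k\bar r(y_k),\qquad \nu=\frac1M\sum_k\psi(\bar r(y_k)).
$$

Then $\mathbb E\mu=1$, $\operatorname{Var}\mu\le2W/M$, $\mathbb E\nu\le(1-\eta)\delta_v$ and $\operatorname{Var}\nu\le4W^2\delta_v/M$. Call the list *good* if $|\mu-1|\le\eta/2$ and $\nu\le(1-\eta/2)\delta_v$. By Chebyshev's inequality and $W\ge1/\eta$, the list is bad with probability at most

$$
\frac{8W}{M\eta^2}+\frac{16W^2}{M\eta^2\delta_v}\le\frac{16W^2}{M\eta^4}\le\eta .
$$

On a good list, use the weights $\bar r(y_k)/(M\mu)$. Their divergence from uniform equals $(\nu-\psi(\mu))/\mu\le\delta_v$. On a bad list, use uniform weights.

*Accuracy.* For $f$ with values in $[0,1]$, the sum $\frac1M\sum_k\bar r(y_k)f(y_k)$ has mean $\mathbb E_{\bar p}f$. Dividing it by $\mu$ changes it by at most $|\mu-1|$, whose mean is at most $\eta$. Bad lists and rounding to $\mathcal Q_v$ each cost at most $\eta$. With the distance from $\bar p$ to $p$, the total is $5\eta$. ∎

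**The static team.** A *table* $\omega_v$ assigns to each context $s$ of agent $v$ a list $\omega_v(s)_1,\dots,\omega_v(s)_M$ of draws from $\pi_v^0(\cdot\mid s)$. All draws in all tables are independent. Consider the process in which each agent in turn picks an index $k_v$ and sends

$$
x_v=\omega_v(x_{\mathrm{pa}(v)})_{k_v}. \tag{1}
$$

The *label* of $v$ is $k_v$ if $v$ is open and $x_v$ if $v$ is closed. A *rule* for $v$ maps its parents' labels to an element of $\mathcal Q_v$, from which $k_v$ is drawn.

Let $U(\omega,\alpha)$ be the expected reward under tables $\omega$ and rules $\alpha$. Given $\omega$, at most $M^n$ transcripts can occur. Hence $(n+1)M^n$ calls determine the whole function $U(\omega,\cdot)$.

In the *static team*, agent $v$ chooses its rule as a function of the tables $\omega_{S_v}$, where

$$
S_v=\{v\}\cup\{\text{open parents of }v\}.
$$

Let $\mathrm{val}$ be the largest expected payoff of this team.

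**Lemma 4.5 (Static reduction).** $\mathrm{val}\ge\mathrm{OPT}-5n\eta$.

*Proof.* The context of $v$ is determined by $\omega_{S_v\setminus\{v\}}$ and its parents' labels. To see this, go through the parents $u$ in increasing order. If $u$ is closed, its message is its label. If $u$ is open, then $\mathrm{pa}(u)\subseteq\mathrm{pa}(v)$, so its context is already known and (1) gives $x_u$.

Let $\pi^*$ be optimal. For each tuple of labels, let $v$ compute its context $s$ and apply Lemma 4.4(b) to the list $\omega_v(s)$ with target $\pi_v^*(\cdot\mid s)$. The table $\omega_v$ is independent of all earlier tables and indices. Given these, $x_v$ is therefore within $5\eta$ of $\pi_v^*(\cdot\mid x_{\mathrm{pa}(v)})$. Couple the messages one at a time. ∎

### 4.3 Sequential Elimination

The next lemma applies to any static team with independent signals $\omega_1,\dots,\omega_n$. For each $S\subseteq[n]$, a player sees $\omega_S$ and chooses $\alpha_S$ from a finite set $\mathcal A_S$. Absent players have one action. The payoff is $U(\omega,\alpha)\in[0,1]$.

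**Lemma 4.6 (Elimination).** Let $L\ge\max\{1,\sum_S\log|\mathcal A_S|\}$, let $\gamma\in(0,1)$, and put

$$K=\big(2^{n+2}L/\gamma^2\big)^{(n+1)^n}.$$

From at most $K$ stored independent copies $\xi^1,\xi^2,\dots$ of $\omega$, one can define strategies $f_S$ with two properties.

(a) Their expected payoff, averaged over the stored copies, is at least $\mathrm{val}-2^n\gamma$.

(b) A fixed deterministic procedure computes $f_S(\omega_S)$ from the functions $U(\omega',\cdot)$ at no more than $(K+1)^n$ points $\omega'$. Each coordinate $\omega'_v$ is a stored $\xi_v^j$ or, if $v\in S$, the signal $\omega_v$.

*Proof.* We eliminate all $2^n$ players in order of decreasing $|S|$.

*One elimination.* Let $S$ be a largest remaining set and $U$ the current payoff. Draw $m\ge\max\{1,\gamma^{-2}\log|\mathcal A_S|\}$ fresh copies $\xi^j$, and put $\omega^j=(\omega_S,\xi^j_{[n]\setminus S})$.

For each remaining $S'\not\subseteq S$, enlarge the action of player $S'\cap S$ by a *forecast*

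$$(\hat\alpha^1_{S'},\dots,\hat\alpha^m_{S'})\in\mathcal A_{S'}^{\,m}.$$

The set $S'\cap S$ is a proper subset of both $S$ and $S'$, so this player is still present. For $S'\subsetneq S$, let $\hat\alpha^j_{S'}$ be the unenlarged action $\alpha_{S'}$. Now remove player $S$, and define the new payoff by substituting

$$
\alpha_S=\arg\max_{\alpha\in\mathcal A_S}\ \sum_{j=1}^mU\big(\omega^j,\alpha,\hat\alpha^j_{-S}\big) \tag{2}
$$

into $U$. Ties are broken in a fixed order.

*New strategies give old ones.* Once the copies are fixed, (2) depends only on $\omega_S$ and the actions of proper subsets of $S$. Every strategy profile of the new team therefore induces a valid profile of the old team with the same payoff.

*Little value is lost.* Let $f^*$ be optimal in the old team. Let the remaining players follow $f^*$ and forecast

$$\hat\alpha^j_{S'}=f^*_{S'}\big(\omega_{S'\cap S},\xi^j_{S'\setminus S}\big).$$

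Player $S'\cap S$ has the information to do so. Given $\omega_S$, the terms in (2) are independent samples with mean

$$Q(\alpha)=\mathbb E\big[U(\omega,\alpha,f^*_{-S}(\omega))\mid\omega_S\big].$$

They are also independent of the actual signals outside $S$. The expected payoff is thus $\mathbb E\,Q(\alpha_S)\ge\mathbb E\max_\alpha Q(\alpha)-\gamma$, which is at least the old value minus $\gamma$.

After $2^n$ eliminations no player remains. The induced profile of the original team satisfies (a).

*Locality.* By induction, evaluating any intermediate payoff at a point needs the original payoff only at points obtained by replacing some coordinates with stored ones. The action of $S$ is found by evaluating (2) for $S$ and its subsets, smallest first. These evaluations use no actual signal outside $S$. This proves (b), once the number of copies is bounded.

*Sizes.* Group the eliminations into phases by $|S|$. Let $L$ bound the total log-size of the action sets at the start of a phase. Players eliminated in that phase receive no forecasts during it, so $m=\lceil L/\gamma^2\rceil$ works throughout. Put $\Lambda=2^{n+2}L/\gamma^2\ge2^{n+1}m$.

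During the phase, each component of an action is copied at most $2^nm$ times, always to a strictly smaller set. Counting copies of copies, the total log-size grows by a factor of at most $\sum_{i=0}^n(2^nm)^i\le\Lambda^n$. So the next phase may use $\Lambda^{n+1}$ in place of $\Lambda$. There are $n$ phases before the last, hence $\Lambda\le K$ always. Each of the $2^n$ eliminations uses at most $K/2^{n+1}$ copies. ∎

### 4.4 Reconstruction of Hidden Lists

A static strategy uses the tables and indices of open parents, whereas a real agent sees only their messages. Putting the true tables in the shared seed would not solve this. For a fixed seed, each agent would then be confined to $M$ messages and could leave its trust region. We keep the true tables private and let readers agree on simulated ones.

**Lemma 4.7 (Reconstruction).** Let $(f_v)$ be strategies for the static team of Section 4.2, and let $t=\lceil M/\eta\rceil$. There are procedures on $G$, each evaluating at most $nt$ strategies, whose team policy lies in $\Theta$ for every seed. Their expected reward is at least the static payoff minus $n\eta$.

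*Proof.* Agent $v$ goes through its open parents $u$ in increasing order. For each, it builds a simulated pair $(\tilde\omega_u,\tilde k_u)$ by repeating the following trial, using a part of the seed reserved for $u$.

1. Draw a fresh table $\tilde\omega_u$ and a uniform index $\tilde k_u$.
2. Overwrite the entry $\tilde\omega_u(x_{\mathrm{pa}(u)})_{\tilde k_u}$ with the observed message $x_u$.
3. Evaluate $f_u$ on the simulated tables. Accept with the probability that this rule gives to $\tilde k_u$, using simulated indices as the labels of open parents.

If $t$ trials fail, the last one is kept. Agent $v$ then draws a private table $\omega_v$ and evaluates $f_v$ on it and the simulated tables. It draws $k_v$ privately from the resulting rule and sends (1).

*Consistency.* Since $u$ is open, every reader of $u$ sees $x_{\mathrm{pa}(u)}$ and has already simulated the open parents of $u$. By induction, all readers obtain the same pair $(\tilde\omega_u,\tilde k_u)$.

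*Feasibility.* For any fixed seed and context, agent $v$ selects from a fresh list of base samples with weights in $\mathcal K_v$. Lemma 4.4(a) applies.

*Value.* First allow unlimited trials. Condition on the messages and simulated pairs of all agents before an open agent $u$. Its private pair $(\omega_u,k_u)$ then has the conditional law prescribed by the static process.

Given $x_u=x$, steps 1 and 2 sample a table and a uniform index conditioned on producing $x$. Step 3 reweights this by the probability of choosing that index. The accepted pair therefore has the conditional law of $(\omega_u,k_u)$ given $x_u=x$. So $(\tilde\omega_u,\tilde k_u,x_u)$ and $(\omega_u,k_u,x_u)$ have the same conditional law. A closed agent affects later agents only through its message, which also has the prescribed conditional law. By induction, the transcript has the same law as in the static process.

It remains to account for the cap. Let $a(x)$ be the acceptance probability of one trial, and let $p^0$ be the base law at the current context. Then $\Pr(x_u=x)=Mp^0(x)a(x)$. The probability that $t$ trials fail is

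$$
\sum_xMp^0(x)\,a(x)\,(1-a(x))^t\le M/t\le\eta .
$$

A union bound over agents finishes the proof. ∎

**Proof of Theorem 4.1.** The sets $S_v$ are distinct, since $v=\max S_v$. Apply Lemma 4.6 to the static team with

$$L=n(Mq)^n\log(2/\eta),\qquad \gamma=\varepsilon/2^{n+1}.$$

Place the random inputs for the stored tables in a separate part of the seed, and apply Lemma 4.7. The expected loss is at most $5n\eta+2^n\gamma+n\eta=\varepsilon$.

Table entries are generated only when needed, so each agent makes at most $nt\,(K+1)^n(n+1)M^n+M$ calls. Since $\log M=O(n(1+\delta)/\varepsilon)$, this gives the stated bound. All other work is enumeration over sets whose sizes depend only on $n,q,\delta,\varepsilon$. ∎

### 4.5 Information-Theoretic and Computational Limits

A *parity system* is a list of equations $z_{i_1}z_{i_2}z_{i_3}=y_j$, each on three distinct variables, with signs $y_j\in\{\pm1\}$. For $z\in[-1,1]^N$, define its *bias* by

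$$\beta(z)=\mathbb E_j\big[y_j\,z_{i_1}z_{i_2}z_{i_3}\big],\qquad\beta^*=\max_z\beta(z),$$

where $j$ is uniform. The maximum is attained on $\{\pm1\}^N$.

Write $\mathrm{kl}$ for binary KL divergence and $\phi_d(p)=\max\{p':\mathrm{kl}(p'\|p)\le d\}$. Put $\theta=2\phi_{\delta_c}(1/2)-1>0$.

**Lemma 4.8 (Parity gadget).** Under the assumptions of Theorem 4.2, let $\tau>0$. There are constants $J_0$ and $c_1>0$, depending only on $\tau$ and the three radii, such that every parity system gives a task with these properties.

(a) The base policies do not depend on the signs $y_j$, and a reward call reads at most one sign.

(b) Agent $b$ sends a variable and agent $c$ sends a sign. Every $\pi\in\Theta$ has $\mathbb E[x_c\mid x_b=i]=\theta z_i$ for some $z\in[-1,1]^N$, and

$$
J(\pi)\le J_0+c_1(\beta(z)+\tau),\qquad \mathrm{OPT}\ge J_0+c_1\beta^* .
$$

*Proof.* Give all other agents a single message. Fix a dyadic $p\in(0,e^{-\delta_a})$. The base policies are as follows.

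- Agent $a$ sends independent values $(g,j,\sigma_1,\sigma_2)$. Here $g$ is Bernoulli$(p)$, $j$ is a uniform equation index, and $\sigma_1,\sigma_2$ are uniform signs.
- Agent $b$ sends a uniform variable among $i_1,i_2,i_3$ of equation $j$.
- Agent $c$ sends a uniform sign.

Put $\sigma_3=y_j\sigma_1\sigma_2$. For a rational $\rho\in(0,1]$ chosen below, let

$$
R=\tfrac12\,g+\tfrac\rho2\,\mathbf 1\{x_b=i_l\text{ and }x_c=\sigma_l\text{ for some }l\}.
$$

Property (a) is immediate. Agent $c$ does not read $a$, so its feasible policies have exactly the form in (b).

*Agent $b$.* Given $z$ and the message of $a$, the largest probability with which $b$ can make the indicator equal to one is

$$
Y=\tfrac{1-\theta}2+\theta\,\Psi(\sigma_1z_{i_1},\sigma_2z_{i_2},\sigma_3z_{i_3}),\qquad
\Psi(u)=\max_{\mathrm{KL}(w\|\mathrm{unif})\le\delta_b}\sum_{l=1}^3w_l\,\frac{1+u_l}2 .
$$

The function $\Psi$ is convex. On a sign vector with $k$ positive entries it equals $\varphi_k:=\phi_{\delta_b}(k/3)$, where $\varphi_0=0$ and $\varphi_3=1$.

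For $z\in\{\pm1\}^N$ and fixed $j$, the argument of $\Psi$ is uniform among the four sign vectors with product $y_jz_{i_1}z_{i_2}z_{i_3}$. The mean of $\Psi$ is therefore $(1+3\varphi_1)/4$ if the equation holds and $3\varphi_2/4$ if it fails. For fractional $z$, round the coordinates independently and apply Jensen's inequality. Under the base law of $a$, this gives

$$
\mathbb EY\le Y_0+\kappa\,\beta(z),\qquad \kappa=\tfrac\theta8\,(1+3\varphi_1-3\varphi_2), \tag{3}
$$

with equality on $\{\pm1\}^N$. The constant $Y_0$ depends only on the radii.

We claim that $\kappa>0$. Let $h=\varphi_2-2/3\in(0,1/3]$. Taylor's formula gives

$$
\mathrm{kl}(u+h\,\|\,u)=\int_0^h\frac{h-s}{(u+s)(1-u-s)}\,ds .
$$

The denominator at $u=1/3$ exceeds that at $u=2/3$ by $2s/3$. Hence $\mathrm{kl}(\frac13+h\|\frac13)<\mathrm{kl}(\frac23+h\|\frac23)\le\delta_b$. It follows that $\varphi_1>\frac13+h=\varphi_2-\frac13$, as claimed.

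*Agent $a$.* The bit $g$ absorbs the budget of $a$, so that it gains little by favoring easy equations. Let $p^*=\phi_{\delta_a}(p)<1$ and $\lambda=\log\frac{p^*(1-p)}{p(1-p^*)}$. Then $\lambda p^*=\delta_a+\log\mathbb Ee^{\lambda g}$.

Under the base law, $g$ and $Y$ are independent. If $\delta_a>0$, the two standard tools give, for every feasible $\pi_a$,

$$
\mathbb E_{\pi_a}[g+\rho Y]\le\frac{\delta_a+\log\mathbb Ee^{\lambda g}+\log\mathbb Ee^{\lambda\rho Y}}{\lambda}\le p^*+\rho\,\mathbb EY+\frac{\lambda\rho^2}8 .
$$

If $\delta_a=0$, the final bound holds trivially.

Choose $\rho$ with $\lambda\rho\le8\kappa\tau$, and put $J_0=(p^*+\rho Y_0)/2$ and $c_1=\rho\kappa/2$. With (3), this proves the upper bound in (b). For the lower bound, let $a$ change only the law of $g$, to Bernoulli$(p^*)$. Let $c$ use an optimal $z\in\{\pm1\}^N$ and let $b$ respond optimally. ∎

We also use the following result of Cleve, Høyer, Toner and Watrous [21], derived from Håstad [20]. A two-prover XOR game is given by a circuit that maps a random string to two questions and a required product of the two $\pm1$ answers. Its bias is twice its classical winning probability minus one. There are constants $\beta_1>\beta_0$ for which it is NEXP-hard to distinguish bias at least $\beta_1$ from bias at most $\beta_0$.

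**Proof of Theorem 4.2.** Apply Lemma 4.8 with $\tau=\min\{0.01,(\beta_1-\beta_0)/4\}$, and put $\varepsilon_0=c_1\tau$.

*Part 2.* Given an XOR game, introduce one variable for each question of each prover, and one extra variable $z_0$. Each random string gives an equation $z_sz_{s'}z_0=y$. Negating the first prover's answers absorbs the sign of $z_0$, so $\beta^*$ equals the bias of the game. The resulting task has circuits of polynomial size. By Lemma 4.8, the values of $\mathrm{OPT}$ in the two cases differ by at least $c_1(\beta_1-\beta_0-\tau)>2\varepsilon_0$.

*Part 1.* We first construct the equations. Choose $100N$ independent uniform triples from $N$ variables. If $k$ of their incidence vectors sum to zero over $\mathbb F_2$, they cover at most $s=\lfloor3k/2\rfloor$ variables. For $k\le N/2$, the probability that this happens is at most

$$
\binom{100N}k\binom Ns\Big(\frac sN\Big)^{3k}\le\Big(C\sqrt{k/N}\Big)^k
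$$

for an absolute constant $C$. The sum over $1\le k\le c_2N$ is below one for a small constant $c_2\le 1/2$. Fix triples of which any $c_2N$ are linearly independent. The message sets of the gadget then have size at most $800N$.

Consider two laws on the signs $y$.

- Under the *planted* law, $y_j=z^*_{i_1}z^*_{i_2}z^*_{i_3}$ for a uniform $z^*\in\{\pm1\}^N$. Then $\beta^*=1$, and any $c_2N$ signs are independent and uniform.
- Under the *null* law, $y$ is uniform. Some assignment satisfies more than $60\%$ of the equations with probability at most $2^Ne^{-2N}\le e^{-N}$.

Fix a seed and an adapter string $h$, and consider the following test. Pick a uniform equation. For each of its variables $i$, run the procedure of agent $c$ on context $i$ independently $D=\lceil40/\theta^2\rceil$ times and take the majority sign. The test passes if these three signs satisfy the equation. It reads at most $3DT+1$ of the signs $y_j$.

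Let $P_h(y)$ be the passing probability. It is the expected fraction of equations satisfied by a random assignment, so it is at most the best satisfiable fraction.

Put $k=\lfloor c_2N/(3DT+1)\rfloor$. Running the test $k$ times independently reads at most $c_2N$ signs, so its outcome has the same distribution under both laws. Hence

$$
\mathbb E_{\rm planted}P_h^{\,k}=\mathbb E_{\rm null}P_h^{\,k}\le0.6^k+e^{-N}\le2\cdot0.6^k . \tag{4}
$$

Suppose the team with adapter $h$ is feasible and within $\varepsilon_0$ of optimal on a planted $y$. Lemma 4.8 gives $\beta(z)\ge0.98$. By Markov's inequality, at least $96\%$ of the equations have $y_jz_{i_1}z_{i_2}z_{i_3}\ge1/2$. For each of these, the signs of $z$ satisfy the equation and all three coordinates have absolute value at least $1/2$. Each majority recovers its sign except with probability $e^{-D\theta^2/8}\le e^{-5}$. Thus $P_h(y)\ge0.9$.

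By (4) and a union bound over adapters, the scheme succeeds on a planted $y$ with probability at most $2^{B+1}(2/3)^k$, for every seed. Success probability $1/2$ forces $k\le2(B+2)$. Therefore

$$c_2N<(2B+5)(3DT+1)\le15D\,(B+1)(T+1).$$

Take $N=\lfloor A/800\rfloor$. ∎

The exponential dependence on $1/\varepsilon$ in Theorem 4.1 is needed even for one agent.

**Proposition 4.9 (Accuracy).** For one agent with radius $\delta>0$ and $\varepsilon\le1/4$, any $(0,T)$-scheme that is $\varepsilon$-optimal on all tasks has $T+1\ge\varepsilon\lfloor e^{\delta/(4\varepsilon)}\rfloor$.

*Proof.* Take a uniform base on $N=\lfloor e^{\delta/(4\varepsilon)}\rfloor$ messages, and reward one message chosen uniformly at random. Mixing it in with weight $4\varepsilon$ costs divergence at most $4\varepsilon\log N\le\delta$, so $\mathrm{OPT}\ge4\varepsilon$. The scheme must therefore earn at least $3\varepsilon/2$ on average. With $T$ calls it earns at most $(T+1)/N$. ∎

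## 5 Algorithm

Algorithm 1 collects the construction. Every agent runs it locally.

> **Algorithm 1: Team Best-of-N (agent $v$)**
>
> **Input:** context $x_{\mathrm{pa}(v)}$, shared seed, and access to $R$ and the base models.
>
> 1. Let $(f_u)$ be the strategies that Lemma 4.6 defines from the stored tables. Evaluate them on demand using (2).
> 2. For each open parent $u$, in increasing order, simulate $(\tilde\omega_u,\tilde k_u)$ from $x_u$ as in Lemma 4.7.
> 3. Draw a private table $\omega_v$, generating entries only when needed.
> 4. Evaluate $f_v$ and read off the weights $w\in\mathcal Q_v$ at the parents' labels.
> 5. Draw $k\sim w$ privately and **return** $\omega_v(x_{\mathrm{pa}(v)})_k$.

**Plug-and-play agent upgrades.** The algorithm has no trained state. If base models are replaced by others on the same message sets, Theorem 4.1 applies to the new task at once. In particular, suppose the new trust regions contain a previously optimal policy. Then the new expected value is at least the old optimum minus $\varepsilon$.

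**Repairing a graph.** Any graph can be replaced by its transitive closure, with each base model ignoring the added context. This cannot lower $\mathrm{OPT}$ or lengthen the longest path, and it makes $q=1$. Forwarding contexts therefore attains the optimum of the original graph, up to $\varepsilon$, with a number of calls independent of message length.

## 6 Examples

The table applies Theorems 4.1 and 4.2 to common designs. The number of agents is fixed, every model reads the prompt, and every model has a positive radius.

| Design | Closed agents | Worst-case cost at small fixed accuracy |
|---|---|---|
| Parallel drafts and a judge | None | Independent of message length |
| Debate with full history | None | Independent of message length |
| Planner, workers, and an aggregator that also reads the plan | None | Independent of message length |
| The same, with the plan withheld from the aggregator | Workers | Exponential in message length |
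| Three layers, each reading only the previous one, as in [22] | Middle layer | Exponential in message length |
| Agents with independent private documents send one-bit votes to a judge | Voters, with $q=2$ | Independent of document length |

## 7 Conclusion

For a fixed team with simulator access and positive radii away from the sources, the global optimum within per-agent KL trust regions can be approached at a cost independent of the message sets exactly when the communication graph is transitive. On such graphs one training-free scheme serves all base models and rewards. On every other graph, some tasks require exponentially many trained bits or run-time calls.

The lower bounds are worst-case statements, and the true growth of the cost with $n$ remains open. The classification also concerns per-context constraints. Under a single penalty on the KL divergence of the whole transcript, a three-agent chain defines the same problem as a transitive fork, so that objective needs a separate analysis.
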